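# An almost Brownian that is hard to optimize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grill, Valko, and Munos (2018) find an $\varepsilon$-maximizer of a Brownian motion with $O(\log^2(1/\varepsilon))$ evaluations and ask how this extends to other Gaussian kernels. We show that an arbitrarily small relative change of the kernel can destroy the rate. For every $\theta>0$, we construct a centered Gaussian process whose increment variances are all within a factor $1+\theta$ of the Brownian ones, and on which every algorithm needs polynomially many evaluations. We also nearly determine the worst possible exponent. It is $(\log(1/\theta))^{-2+o(1)}$ as $\theta\to0$, and it tends to exactly $1$ as $\theta\to\infty$. The upper bounds are attained by their optimistic algorithm, which needs no further knowledge of the kernel.

## 1 Introduction to the optimization of almost Brownian processes

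For $\theta\ge0$, let $\mathcal G_\theta$ be the class of continuous centered Gaussian processes on $[0,1]$ with $X(0)=0$ and
$$\frac{|t-s|}{1+\theta}\le \mathbb E\,(X(t)-X(s))^2\le|t-s|\qquad\text{for all }s,t.\tag{1}$$
Thus $\mathcal G_0$ contains only the Brownian motion $W$. An algorithm knows the law of $X$ and may be randomized. It evaluates $X$ at adaptively chosen points, stops after $N$ evaluations, and returns any point $\hat t$. With $M=\max X$, the *sample complexity* is
$$S_X(\varepsilon,\delta)=\inf\big\{\mathbb E N:\ \mathbb P[M-X(\hat t)>\varepsilon]\le\delta\big\}.$$

**Motivation.** The algorithm OOB of Grill et al. (2018) gives $S_W(\varepsilon,\varepsilon)=O(\log^2(1/\varepsilon))$. Its confidence bounds reflect only the size of the increments. Condition (1) preserves that size at every location and scale, and it determines expected suprema on all subsets up to a factor $\sqrt{1+\theta}$. One might therefore expect the theorem to hold on $\mathcal G_\theta$, at least for small $\theta$.

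**Prior work.** For $W$, Calvin et al. (2017) obtained convergence faster than any polynomial, and Calvin (2007) proved that the mean error after $n$ evaluations is at least of order $\exp(-cn/\log n)$. Grosse et al. (2022) apply optimistic optimization to other Gaussian processes.

The closest lower bound we know is due to Grünewälder et al. (2010). They assume only an upper Hölder bound on the kernel and use independent bumps whose width depends on the budget. Such a process violates the left side of (1). Valko et al. (2013) observe that a deterministic function has many near-optimal points when its upper and lower envelopes have different orders. Our example produces this effect at random.

In the other direction, Ota (2026), extending Chatterjee et al. (2013), sharply bounds the diameter of the near-optimal set of any continuous Gaussian process. The examples that show sharpness have finite rank, so they give no growing lower bound on the number of evaluations.

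**Our contribution.** We study the exponent
$$\gamma(\theta)=\sup_{X\in\mathcal G_\theta}\ \limsup_{\varepsilon\to0}\frac{\ln(1+S_X(\varepsilon,\varepsilon))}{\ln(1/\varepsilon)}.$$
OOB gives $\gamma(0)=0$, and a uniform grid gives $\gamma(\theta)\le2$. We prove that $\gamma(\theta)>0$ for every $\theta>0$, and we find its behavior at both ends of the range.

**Answering an open question.** Let $A_\eta=\{t:X(t)\ge M-\eta\}$, and let $\mathcal N_h(\eta)$ count the points of $A_\eta$ on the grid $T_h=\{k2^{-h}:0\le k\le2^h\}$. Lemma 3 of Grill et al. bounds $\mathbb E\mathcal N_h(\eta)$ by a multiple of $\eta^22^h$ for $W$. This expresses that the near-optimality dimension (Munos, 2011) is zero. Their conclusion identifies this lemma as the one step to generalize for other kernels. We show that it fails on every $\mathcal G_\theta$ with $\theta>0$, and we prove a nearly optimal replacement.

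## 2 A new process that hides its maximum

We first define a process on a Cantor set, with a flat top covered by independent noise. We then fill the gaps so that (1) holds while the maximum stays on the Cantor set with positive probability.

**Interpolation.** Let $K\subset[0,1]$ be closed and contain $0$ and $1$. For $t$ in a gap $(t^-,t^+)$ of $K$, let $\pi_t$ be the probability measure on $\{t^-,t^+\}$ with mean $t$, and let
$$w(t)=\sqrt{\frac{(t-t^-)(t^+-t)}{t^+-t^-}}.$$
For $t\in K$, let $\pi_t$ be the point mass at $t$ and let $w(t)=0$. The function $w^2$ is $1$-Lipschitz and is at most the distance to $K$. We write $Lf(t)=\int f\,d\pi_t$ for linear interpolation and $Rf=f-Lf$ for its remainder.

**The Cantor set.** Fix $\rho\in(0,1/2)$ and an integer $b\ge2$. Put
$$\kappa=\sqrt\rho,\qquad \alpha=\frac{\ln2}{\ln(1/\rho)},\qquad\gamma_\rho=\frac{2\alpha^2}{1+\alpha},\qquad\Lambda=\frac{1+7\rho}{(1-2\rho)^3}.$$
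For a finite or infinite binary word $u=(u_0,u_1,\dots)$, let $x(u)=(1-\rho)\sum_ju_j\rho^j$. Take $K=x(\{0,1\}^{\mathbb N})$.

Let $F$ be the primitive of the Cantor function of $K$, with $F(0)=0$. Thus $F'$ is continuous and nondecreasing, and $F'(x(\omega))=\sum_j\omega_j2^{-j-1}$. In particular, $F$ is convex and $1$-Lipschitz.

**The process on $K$.** Set $n_0=0$, and $n_i=b^i$ and $\sigma_i=\kappa\rho^{n_i}$ for $i\ge1$. *Stage $i$* of an infinite word $\omega$ is the pair of words
$$u^i=(\omega_{2j})_{n_{i-1}\le j<n_i},\qquad v^i=(\omega_{2j+1})_{n_{i-1}\le j<n_i},$$
each reindexed from zero. Let $\xi_0,\xi_1,\xi_2,\xi_3$ and $Z^i_{u,v}$ be independent standard Gaussians, with one $Z^i_{u,v}$ for each possible value of each stage. Define $g_r(x)=\xi_rx-\kappa\xi_0F(x)$ for $r=1,2$, and
$$Y_i(u,v)=\underbrace{\rho^{n_{i-1}}\big[g_1(x(u))+\kappa\, g_2(x(v))\big]}_{\mu_i(u,v)}+\sigma_iZ^i_{u,v},\qquad Y(x(\omega))=\sum_{i\ge1}Y_i(u^i,v^i).$$
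Since $\mathbb E\max|Y_i|=O(\rho^{n_{i-1}}+\sigma_i\sqrt{n_i})$, the series converges uniformly almost surely, and $Y$ is continuous on $K$.

**The gaps.** We use a theorem of Kahane (1981), extended by Talagrand (1992): for every $\vartheta>0$ there are a finite $D$ and a map $\psi:[0,1]\to\mathbb R^D$ with
$$\big|\,\|\psi(t)-\psi(s)\|^2-|t-s|\,\big|\le\vartheta|t-s|\qquad\text{for all }s,t.\tag{2}$$
Take $\vartheta=\rho/(16\Lambda)$ and an independent standard Gaussian vector $\zeta\in\mathbb R^D$. Our process is
$$\widetilde X=LY+\zeta\cdot R\psi-\kappa\xi_3w,\qquad X^{\rho,b}=\frac{\widetilde X-\widetilde X(0)}{\sqrt{\Lambda+2\rho}}.\tag{3}$$
It is continuous, centered, and Gaussian. The term $\zeta\cdot R\psi$ has nearly the increment variances of independent Brownian bridges in the gaps. Because it has finite rank, the last term can dominate it in all gaps at once.

## 3 Guarantees: the logarithmic rate is unstable

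**Theorem 1.**

**(a)** *For every $\theta>0$ there are $X\in\mathcal G_\theta$ and $c,\delta>0$ such that, for all small $\varepsilon$,*
$$S_X(\varepsilon,\varepsilon)\ge S_X(\varepsilon,\delta)\ge\varepsilon^{-c}.$$

**(b)** *For all small enough $\theta>0$,*
$$\frac{0.9}{\ln^2(1/\theta)}\le\gamma(\theta)\le\frac{13\,(\ln\ln(1/\theta))^2}{\ln^2(1/\theta)}.$$

**(c)** *We have $\gamma(\theta)\le1$ for all $\theta$, and $\gamma(\theta)\to1$ as $\theta\to\infty$.*

*The upper bounds are attained by OOB with the confidence widths (4) below, which depend on neither $X$ nor $\theta$.*

The inequality $\gamma\le1$ follows quickly from Ota's bound. The new part of (c) is that no algorithm can improve this exponent over all the classes $\mathcal G_\theta$.

**Corollary 1.** *If $0\le d<\gamma(\theta)$, then some $X\in\mathcal G_\theta$ admits no constant $C$ such that $\mathbb E\mathcal N_h(\eta)\le C\eta^{2-d}2^h$ for all $h\ge1$ and $2^{-h/2}\le\eta\le1$.*

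**Remark 1.** The process in (a) does not depend on $\varepsilon$, and the algorithm knows its kernel. The difficulty occurs on an event whose probability is small but independent of $\varepsilon$. This probability determines $\delta$.

Our example does not have stationary increments. The next result explains why.

**Proposition 1.** *Suppose that $X\in\mathcal G_\theta$ extends to a centered Gaussian process on $\mathbb R$ with stationary increments and $\mathbb EX(\tau)^2\le|\tau|$ for all $\tau$. Then $S_X(\varepsilon,\varepsilon)=O_\theta(\log^3(1/\varepsilon))$.*

## 4 Analysis and proofs

We prove the lower bounds first and the upper bounds second. Both use the following comparison with Brownian bridges.

For $s<t$, write $\tau=t-s$ and $\Delta f=f(t)-f(s)$. For any closed $K\ni0,1$, define
$$V(s,t)=\begin{cases}w(s)^2+w(t)^2&\text{if }[s,t]\text{ meets }K,\\ \tau-\tau^2/(t^+-t^-)&\text{otherwise.}\end{cases}$$

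**Lemma 1.** *Let $f$ map $[0,1]$ into a Hilbert space and satisfy (2) with $\vartheta\le1$. Then*
$$\|Rf(t)\|\le2w(t),\qquad\big|\|\Delta Rf\|^2-V\big|\le16\vartheta\tau,\qquad\big|(\Delta Rf,\Delta f)-V\big|\le6\vartheta\tau.$$

*Proof.* We have $\int|y-t|\,d\pi_t(y)=2w(t)^2$, so Jensen's inequality gives the first bound.

For $f=W$, viewed as a map into $L^2$, the remainder $RW$ consists of independent bridges that are independent of $W|_K$. Hence $\|\Delta RW\|^2=(\Delta RW,\Delta W)=V$.

For finitely supported signed measures $\nu,\nu'$ of total mass zero,
$$\Big(\int f\,d\nu,\int f\,d\nu'\Big)=-\frac12\iint\|f(y)-f(z)\|^2\,d\nu(y)\,d\nu'(z).$$
Replacing $f$ by $W$ changes this by at most
$$\frac\vartheta2\iint(|y-s|+|z-s|)\,d|\nu|(y)\,d|\nu'|(z).$$

The measure representing $\Delta f$ has total variation $2$ and first absolute moment $\tau$ about $s$. The measure representing $\Delta Rf$ has total variation at most $4$ and first absolute moment at most $4\tau$. Indeed, if $[s,t]$ meets $K$, this moment is at most $2\tau+2w(s)^2+2w(t)^2\le4\tau$. Otherwise, $\pi_t-\pi_s$ has masses $\pm\tau/(t^+-t^-)$ at $t^\pm$, and the moment is $2\tau$. The last two bounds follow. ∎

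We can now check that the process of Section 2 is almost Brownian.

**Lemma 2.** *We have $X^{\rho,b}\in\mathcal G_{\theta_\rho}$, where $1+\theta_\rho=\Lambda(\Lambda+2\rho)/(1-\rho)$. In particular, $\theta_\rho=29\rho+O(\rho^2)$ as $\rho\to0$.*

*Proof.* Let $s,t\in K$ have words that first differ at position $k$. Then $(1-2\rho)\rho^k\le\tau\le\rho^k$.

The coefficients of $\xi_1$ and $\xi_2$ in $Y(x(\omega))$ are $(1-\rho)\sum\omega_l\kappa^l$, summed over even and odd $l$ respectively. The independent contributions to $\Delta Y$ are therefore as follows.

- Of the coefficients of $\xi_1,\xi_2$, the one with the parity of $k$ has absolute value in $[(1-2\rho)\kappa^k,\kappa^k]$. The other has absolute value at most $\kappa^{k+1}$.
- Since $F$ is $1$-Lipschitz, the coefficient of $\xi_0$ has absolute value at most $\kappa(1-\rho)\sum_{l\ge k}\kappa^l\le2\kappa^{k+1}$.
- The variables $Z^i$ contribute variance at most $\sum_{i:\,2n_i>k}2\sigma_i^2\le2\rho^{k+1}$.

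Thus, on $K$,
$$c_1\tau\le\operatorname{Var}\Delta Y\le c_2\tau,\qquad c_1=(1-2\rho)^2,\quad c_2=\frac{1+7\rho}{1-2\rho}.$$
Note that $c_1\le1\le c_2$ and $c_2/c_1=\Lambda$.

Now take arbitrary $s<t$ and put $P=\operatorname{Var}\Delta LY$. We claim that
$$\tau/\Lambda\le P+V\le\Lambda\tau.$$
If $[s,t]$ lies in a gap, then $P$ is between $c_1$ and $c_2$ times $\tau^2/(t^+-t^-)$, which proves the claim.

Otherwise, draw $s'\sim\pi_s$ and $t'\sim\pi_t$ independently of each other and of $Y$. Then $s'\le t'$ and $\mathbb E(t'-s')=\tau$, so $\mathbb E(Y(t')-Y(s'))^2\in[c_1\tau,c_2\tau]$. By the bias–variance decomposition over $(s',t')$, this quantity equals $P$ plus a term in $[c_1V,c_2V]$. Hence $c_1\tau\le c_2(P+V)$ and $c_1(P+V)\le c_2\tau$, as claimed.

The three terms of $\widetilde X$ are independent, and $(\Delta w)^2\le|\Delta(w^2)|\le\tau$. Lemma 1 applied to $\psi$ now gives
$$\frac{1-\rho}\Lambda\,\tau\le\operatorname{Var}\Delta\widetilde X\le(\Lambda+2\rho)\tau.\qquad∎$$

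The next lemma is the core of the lower bound. It shows that each stage contains an unstructured search problem of polynomial size.

**Lemma 3.** *Let $X=X^{\rho,b}$ and $\varepsilon_i=\sigma_i/\sqrt{\Lambda+2\rho}$. There is $\delta>0$ such that, as $i\to\infty$,*
$$S_X(\varepsilon_i,\delta)\ge\varepsilon_i^{-(1-1/b)\gamma_\rho+o(1)}.$$

*Proof.* The event
$$\mathcal E=\{0<\xi_0<1,\quad 0<\xi_1<\kappa\xi_0,\quad 0<\xi_2<\kappa\xi_0,\quad \kappa\xi_3\ge2\|\zeta\|\}$$
has positive probability. Put $\delta=\mathbb P[\mathcal E]/4$. Fix a large $i$. Condition on the algorithm's random seed and on all the Gaussian variables except the array $Z^i$, and suppose that $\mathcal E$ holds.

*The gaps do not help.* By Lemma 1, $\zeta\cdot R\psi\le2\|\zeta\|w\le\kappa\xi_3w$. Hence $\widetilde X\le LY$, with equality on $K$. The stages use disjoint digits, so
$$\max\widetilde X=\max_KY=\sum_l\max Y_l.$$
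If $\hat t$ is $\varepsilon_i$-optimal for $X$, some point in the support of $\pi_{\hat t}$ is $\sigma_i$-optimal for $Y$. Stage $i$ of that point is then $\sigma_i$-optimal for $Y_i$.

*The top is flat.* Put $n=n_i-n_{i-1}=(1-1/b)n_i$ and $j=\lceil n/(1+\alpha)\rceil$. As $u$ ranges over the words of length $j$, the function $F'$ maps the intervals $[x(u),x(u)+\rho^j]$ onto the dyadic intervals of length $2^{-j}$. For $r=1,2$, choose $u$ so that this dyadic interval contains $\xi_r/(\kappa\xi_0)\in(0,1)$.

On $[x(u),x(u)+\rho^j]$, the derivative of the concave function $g_r$ vanishes somewhere and is at most $\kappa2^{-j}$ in absolute value. On this interval, therefore,
$$\max_{[0,1]}g_r-g_r\le\kappa(\rho/2)^j=\kappa\rho^{(1+\alpha)j}\le\kappa\rho^n.$$
The interval contains the images of all $2^{n-j}$ extensions of $u$ to length $n$. We obtain a set $\mathcal H$ of
$$H=4^{n-j}\ge\tfrac14\rho^{-\gamma_\rho n}$$
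pairs on which $\mu_i\ge\max\mu_i-2\sigma_i$. This set does not depend on $Z^i$. Every $\sigma_i$-optimal pair $(u,v)$ for $Y_i$, whether or not it lies in $\mathcal H$, satisfies
$$Z^i_{u,v}\ge\max_{\mathcal H}Z^i-3.$$

*The search is slow.* Let $\overline\Phi$ be the standard Gaussian tail, and define $z$ by $\overline\Phi(z)=2/H$. The probability that $\max_{\mathcal H}Z^i\le z$ is at most $e^{-2}<1/4$. Also, $q=\overline\Phi(z-3)=H^{-1+o(1)}$.

Simulate the algorithm for at most $k$ evaluations, uncovering entries of $Z^i$ only when needed. We need one entry for $\widetilde X(0)$ and at most two per evaluation. If the algorithm stops, uncover also the at most two entries corresponding to $\pi_{\hat t}$. Given the past, each newly uncovered entry is a standard Gaussian. So some uncovered entry exceeds $z-3$ with probability at most $(2k+3)q$.

Take $k=\lfloor1/(8q)\rfloor-2$. The conditional probability of succeeding with $N\le k$ is then at most $1/4+1/4$. Removing the conditioning, an algorithm with failure probability at most $\delta$ has
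$$\mathbb P[N>k]\ge\mathbb P[\mathcal E]/2-\delta=\delta.$$
Thus $\mathbb EN\ge\delta k=H^{1-o(1)}$, which is the stated bound. ∎

We turn to the upper bounds. OOB maintains a partition of $[0,1]$ into dyadic intervals with known endpoint values. It scores an interval of length $2^{-h}$ by its larger endpoint value plus a width $\eta_h$. It bisects the interval with the highest score until that interval has $\eta_h\le\varepsilon$, and then returns the best endpoint in the partition. We use
$$\eta_h=2^{-h/2}\Big(1+\sqrt{2\ln(4^{h+1}/\varepsilon^3)}\Big),\qquad \varepsilon<1/2.\tag{4}$$
Let $h_{\max}$ be the first $h$ with $\eta_h\le\varepsilon$. Then $2^{h_{\max}}=O(\varepsilon^{-2}\ln(1/\varepsilon))$, and
$$\eta_h>\varepsilon,\qquad1\le\eta_h^22^h=O(\ln(1/\varepsilon))\qquad\text{for }h<h_{\max}.\tag{5}$$
The following reduction is the argument of Grill et al., with Gaussian concentration in place of the bridge formula.

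**Lemma 4.** *For any $\theta$ and $X\in\mathcal G_\theta$, OOB fails with probability at most $\varepsilon$, and*
$$\mathbb EN\le O(1)+2\sum_{h<h_{\max}}\mathbb E\mathcal N_h(\eta_h).$$
*The terms with $\eta_h>1$, which include $h=0$, contribute $O(\ln^2(1/\varepsilon))$.*

*Proof.* By the Sudakov–Fernique inequality, $\mathbb E\max_{[s,t]}(X-X(s))\le\sqrt{t-s}$. By the Borell–TIS inequality, the maximum on a given dyadic interval of length $2^{-h}$ exceeds its score with probability at most $\varepsilon^34^{-h-1}$. So all scores are upper bounds outside an event of probability at most $\varepsilon^3$.

When they are, the highest score is at least $M$, and the output is $\varepsilon$-optimal. Moreover, every bisected interval of length $2^{-h}$ has an endpoint in $A_{\eta_h}$, so there are at most $2\mathcal N_h(\eta_h)$ of them.

We always have $N\le2^{h_{\max}}$, so the exceptional event contributes $O(1)$. The last assertion follows from $\mathcal N_h\le2^h+1$ and (5). ∎

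It remains to count near-optimal points. In Lemmas 5–7, $X\in\mathcal G_\theta$, the parameter $\theta>0$ is below a small absolute constant, and
$$m=\ln(1/\theta),\qquad a=\frac{\ln m}m,\qquad p=\frac12+a,\qquad Q=\lfloor(4\theta)^{-1/2}\rfloor.$$
We first localize the near-optimal points and then show that they are sparse. Each step supplies one factor of order $a$ in the final exponent.

Fix $h\ge1$ and $\eta>0$. Let $\langle\cdot\rangle$ denote the average over independent points $s,t\in T_h$ drawn from the Gibbs measure, whose weights are proportional to $e^{X(t)/\eta}$. From now on, $\tau=|t-s|$.

**Lemma 5.** $\ \mathbb E\langle\tau^p\rangle\le80\,\eta\sqrt h/a$.

*Proof.* For any centered process $U$ that is jointly Gaussian with $X$, Gaussian integration by parts gives
$$\mathbb E\big\langle\operatorname{Cov}(\Delta U,\Delta X)\big\rangle=2\eta\,\mathbb E\langle U(t)\rangle.\tag{6}$$
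Here the covariance is a deterministic function of $(s,t)$. This is the usual two-replica identity of spin glass theory (see Panchenko, 2013, Chapter 1). Taking $U=X$ and using $\mathbb EM\le1$ gives $\mathbb E\langle\tau\rangle\le4\eta$.

For $\ell\in\{1,\frac12,\frac14,\dots\}$, take $U=RX$, where $K$ is now the grid of mesh $\ell$. Write $\Gamma_\ell=\operatorname{Cov}(\Delta U,\Delta X)$. Lemma 1 applies with $\vartheta=\theta$ and gives $\operatorname{Var}U(t)\le\ell$. Hence $\mathbb E\max_{T_h}U\le2\sqrt{\ell h}$, and (6) yields
$$\mathbb E\langle\Gamma_\ell\rangle\le4\eta\sqrt{\ell h}.\tag{7}$$

We always have $V\ge0$, and $V\ge3\tau/4$ when $4\tau\le\ell$. Also, $|\Gamma_\ell|\le2\sqrt{\ell\tau}$ by Cauchy–Schwarz. Together with Lemma 1, these facts give
$$\Gamma_\ell\ge\tfrac34\tau\,\mathbf 1\{4\tau\le\ell\}-6\min(\theta\tau,\sqrt{\ell\tau}).$$

Multiply by $\ell^{a-1/2}$ and sum over $\ell$. If $0<\tau\le1/4$, the value $\ell\in[4\tau,8\tau)$ contributes at least $\tau^p/4$ to the positive part. For the negative part, split the sum at $\ell=\theta^2\tau$ into two geometric series. Since $a\le1/4$,
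$$6\sum_\ell\ell^{a-1/2}\min(\theta\tau,\sqrt{\ell\tau})\le6\theta^{2a}\tau^p\Big(\frac1{1-2^{-a}}+\frac1{1-2^{a-1/2}}\Big)\le\frac{24\,\theta^{2a}}a\tau^p.$$
The last coefficient is $24/(m\ln m)\le1/8$. As $\tau^p\le2\tau$ for $\tau>1/4$, we obtain for all $s,t$
$$\sum_\ell\ell^{a-1/2}\Gamma_\ell\ge\frac{\tau^p}8-\frac\tau2.$$
By (7), the expected Gibbs average of the left side is at most $8\eta\sqrt h/a$. Combining this with $\mathbb E\langle\tau\rangle\le4\eta$ proves the lemma. ∎

For sparsity, we show that many neighboring local maxima are unlikely to be almost tied.

**Lemma 6.** *Cut a subinterval of $[0,1]$ into $Q$ closed pieces of length $\lambda$. Let $I_0,\dots,I_k$ be pairwise disjoint pieces, listed from left to right, and let $M_i=\max_{I_i}X$. For $r>0$,*
$$\mathbb P\big[\,|M_i-M_{i-1}|\le r\text{ for }1\le i\le k\,\big]\le(2r/\sqrt\lambda)^k.$$

*Proof.* Choose a piece between $I_{i-1}$ and $I_i$, and let $G_i$ be the increment of $X$ over it, divided by $\sqrt\lambda$.

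By polarization, the covariance of two increments within the subinterval differs from its Brownian value by at most $2\theta Q\lambda$. Since $2\theta Q^2\le1/2$, the covariance matrix $\Sigma$ of $G$ is strictly diagonally dominant, hence invertible. Its diagonal entries are at most $1$, so $\det\Sigma\le1$. The density of $y=\Sigma^{-1}G$ is therefore at most $(2\pi)^{-k/2}$.

Write $X(t)=X^\circ(t)+c(t)\cdot y$, where $c(t)=\operatorname{Cov}(X(t),G)$ and $X^\circ$ is independent of $y$. For $s\in I_{i-1}$ and $t\in I_i$, the same covariance comparison gives
$$\|c(t)-c(s)-\sqrt\lambda\,e_i\|_1\le\sqrt\lambda/2.$$

Fix $X^\circ$, and regard $M_i-M_{i-1}$ as a function $\phi_i(y)$. Given $y$ and $y'$, exchange them if necessary and choose $i$ with $y_i-y_i'=\|y-y'\|_\infty$. Then
$$\phi_i(y)-\phi_i(y')\ge\min_{s\in I_{i-1},\,t\in I_i}(c(t)-c(s))\cdot(y-y')\ge\tfrac12\sqrt\lambda\,\|y-y'\|_\infty.$$
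So the set where all $|\phi_i|\le r$ lies in a cube of side $4r/\sqrt\lambda$. The density bound finishes the proof. ∎

The two estimates combine into our replacement for the Brownian counting lemma.

**Lemma 7.** *For $h\ge1$ and $2^{-h/2}\le\eta\le1$,*
$$\mathbb E\mathcal N_h(\eta)\le C_\theta\,h^3\,\eta^{2-13a^2}\,2^h.$$

*Proof.* Put $r=h\eta$, and let $n$ be the integer with
$$4Q^3r^2\le Q^{-n}<4Q^4r^2.$$
If $n\le0$, the bound $\mathcal N_h\le2^h+1$ suffices. Assume $n\ge1$. Say that a closed $Q$-adic interval has *height* $j\in\{0,\dots,n\}$ if its length is $Q^{j-n}$. Call it *active* if it meets $A_r$.

*Few children are active.* Suppose that an interval of height $j\ge1$ has more than $2k$ active children. Then $k+1$ of them are pairwise disjoint, and their maxima lie in $[M-r,M]$. Their length $\lambda$ satisfies $2r/\sqrt\lambda\le Q^{-1-j/2}$. By Lemma 6 and a union bound over at most $Q^{k+1}$ choices, this has probability at most $Q^{1-jk/2}$.

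Take $k=\lceil6n/j\rceil\le7n/j$. There are at most $Q^n$ intervals of positive height. So, outside an event of probability at most $Q^{1-2n}\le Q^{-n}$, every interval of every height $j\ge1$ has at most $14n/j$ active children. The exceptional event contributes at most $Q^{-n}(2^h+1)\le C_\theta r^22^h$ to the expectation.

Outside that event, an interval of height $J$ contains at most
$$\frac{(14n)^J}{J!}\le m^Je^{14n/m}$$
active intervals of height zero. Each of these contains at most $Q^{-n}2^h+1\le C_\theta r^22^h$ points of $T_h$.

*A short interval suffices.* There is $t_0\in T_h$ with $\langle|t-t_0|^p\rangle\le\langle\tau^p\rangle$. Put $\varrho=\min\{1,(2\langle\tau^p\rangle)^{1/p}\}$. By Markov's inequality, the set $B=T_h\cap[t_0-\varrho,t_0+\varrho]$ has Gibbs mass at least $1/2$. Therefore
$$\mathcal N_h(\eta)\le e\sum_{t\in T_h}e^{(X(t)-M)/\eta}\le2e\sum_{t\in B}e^{(X(t)-M)/\eta}\le2e\big(|B\cap A_r|+2\big),$$
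where the last step uses $(2^h+1)e^{-h}\le2$.

Let $J\ge0$ be the least integer with $Q^{J-n}\ge\varrho$. At most three intervals of height $J$ cover $B$, so
$$\mathbb E\mathcal N_h(\eta)\le C_\theta\,r^22^h\,e^{14n/m}\,\mathbb E\,m^J.\tag{8}$$

*The exponent.* For small $\theta$ we have $\ln Q\ge m/3$, and hence $\beta=\ln m/\ln Q\le3a\le p$. Since $Q^{n+1}\le\eta^{-2}$,
$$m^J=Q^{J\beta}\le1+(\varrho/\eta^2)^\beta.$$
Jensen's inequality, Lemma 5, and $2-1/p\le4a$ give
$$\mathbb E\,m^J\le1+\eta^{-2\beta}\big(160\,\eta\sqrt h/a\big)^{\beta/p}\le C_\theta\sqrt h\,\eta^{-12a^2}.$$
Finally, $e^{14n/m}\le\eta^{-84/m^2}\le\eta^{-a^2}$ for small $\theta$. Substituting into (8) proves the lemma. ∎

**Proof of Theorem 1.** For (a), choose $\rho$ with $\theta_\rho\le\theta$ and take $X=X^{\rho,2}$, which is in $\mathcal G_\theta$ by Lemma 2. If $\varepsilon_{i+1}<\varepsilon\le\varepsilon_i$, Lemma 3 gives
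$$S_X(\varepsilon,\delta)\ge S_X(\varepsilon_i,\delta)\ge\varepsilon^{-\gamma_\rho/4+o(1)}.$$

Since $\theta_\rho$ does not depend on $b$, letting $b\to\infty$ in Lemma 3 gives $\gamma(\theta)\ge\gamma_\rho$ whenever $\theta\ge\theta_\rho$. For small $\theta$, take $\rho=\theta/30$. Then $\gamma_\rho=(2\ln^22+o(1))/\ln^2(1/\theta)$, and $2\ln^22>0.96$. As $\rho\uparrow1/2$, we have $\gamma_\rho\to1$. This proves the lower bounds in (b) and (c).

Lemmas 4 and 7, together with (5), give
$$\mathbb EN=O_\theta\big(\varepsilon^{-13a^2}\ln^5(1/\varepsilon)\big),$$
which is the upper bound in (b).

For (c), Theorem 1.1 of Ota (2026) states that a continuous centered Gaussian process on a compact metric space satisfies $\mathbb E\operatorname{diam}_d(A_\eta)^2\le8\eta\,\mathbb EM$, where $d(s,t)^2=\mathbb E(X(t)-X(s))^2$. By (1) and $\mathbb EM\le1$,
$$\mathbb E\mathcal N_h(\eta)\le1+8(1+\theta)\,\eta\,2^h.$$
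Lemma 4 and (5) now give $\mathbb EN=O\big((1+\theta)\,\varepsilon^{-1}\ln(1/\varepsilon)\big)$. ∎

**Proof of Corollary 1.** By Lemma 4 and (5), such a constant would give $S_X(\varepsilon,\varepsilon)=O(\varepsilon^{-d}\ln^2(1/\varepsilon))$. This cannot hold for every $X\in\mathcal G_\theta$ when $d<\gamma(\theta)$. ∎

For stationary increments, we adapt an idea of Molchan (1999): a Cameron–Martin shift turns near-optimality into a statement about the location of the maximum.

**Proof of Proposition 1.** The spectral representation is
$$\mathbb EX(\tau)^2=\int_{(0,\infty)}(1-\cos\lambda\tau)\,\varsigma(d\lambda).$$
It has no quadratic term because $\mathbb EX(\tau)^2\le|\tau|$. Averaging over $\tau\in[0,\ell]$ and using $1-\sin(x)/x\ge\min(x,1)^2/7$ gives
$$\int\min(\lambda,1/\ell)^2\,d\varsigma\le4/\ell\qquad\text{for all }\ell>0.\tag{9}$$
Put $c=1/(4+4\theta)$ and let $0<\tau\le1$. By (9), the frequencies $\lambda\le c/\tau$ contribute at most $2c\tau$ to $\mathbb EX(\tau)^2$. By (1), the higher frequencies contribute at least $2c\tau$.

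Let $h\ge1$, $\ell=h\eta^2$, and $g(\lambda)=\eta c^{-2}\min(\lambda,1/\ell)$. For $t\in T_h$, the function
$$f_t(s)=\int g(\lambda)\big(\cos\lambda(s-t)-\cos\lambda t\big)\,\varsigma(d\lambda)$$
has squared Cameron–Martin norm at most $2\int g^2d\varsigma\le8/(c^4h)$. The estimate on high frequencies shows that $f_t(t)-f_t(s)\ge2\eta$ when $\ell\le|s-t|\le1$. So if $t\in A_\eta$, every maximizer of $X+f_t$ is within $\ell$ of $t$.

Let $p_t$ be the probability that every maximizer of $X$ is within $\ell$ of $t$. The Cameron–Martin formula and Hölder's inequality give
$$\mathbb P[t\in A_\eta]\le e^{4/c^4}p_t^{1-1/h}.$$
Since $\sum_{t\in T_h}p_t\le2\ell2^h+1$ and $|T_h|^{1/h}\le3$, another use of Hölder's inequality gives $\mathbb E\mathcal N_h(\eta)\le C_\theta(h\eta^22^h+1)$. Lemma 4 and (5) finish the proof. ∎

## 5 Conclusion and remaining questions

No bound of the form (1) with $\theta>0$ guarantees a polylogarithmic sample complexity. Stationary increments restore such a rate even for large $\theta$. Without stationarity, OOB still has a nearly optimal worst-case exponent, both as $\theta\to0$ and as $\theta\to\infty$.

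Two questions remain. Our bounds for small $\theta$ differ by a factor of order $(\ln\ln(1/\theta))^2$, and we do not know whether it can be removed. We also do not know whether, for every $\theta>0$, a single process in $\mathcal G_\theta$ has polynomial sample complexity at every fixed failure probability $\delta<1$.
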